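# The Dynamic Minmax Knapsack Problem: Approximating Joint Chance Constraints over Any Number of Periods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a multi-period version of the minmax multidimensional knapsack problem of Kress, Penn and Polukarov. Adaptive decisions must dominate random requirements with prescribed joint probabilities, and each cost is a sum of maxima of nonnegative, nondecreasing functions of single decisions. The underlying process is exogenous, may have arbitrary dependence, and is accessed through an exact conditional simulator. For every fixed $\delta>0$, we give a randomized policy that satisfies any feasible system of such chance constraints and expected-cost budgets within a factor $1+\delta$. Its expected running time is polynomial in the size of the model, including the number of periods, in the inverse risk, and in the ratio of the largest cost to its budget. We also treat a depot with a fixed stock and no transshipment. If stock $R$ suffices for risk $\varepsilon$, then a polynomial-time policy attains risk $\alpha\varepsilon$ with stock $\beta R$, for any constants $\alpha,\beta>1$ with $1/\alpha+1/\beta<1$. Assuming the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP, this is impossible when $1/\alpha+1/\beta>1$, even for one period.

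**Keywords:** chance constraints; multistage stochastic programming; knapsack problem; approximation scheme; logistics

## 1. INTRODUCTION

We give an approximation scheme for a class of multistage programs with joint chance constraints, in which the number of stages is part of the input. The class originates in the work of Kress, Penn and Polukarov [9] on supplying several demand points from one depot. They reduced a two-day supply problem to a series of *minmax multidimensional knapsack problems* (MKPs). An MKP asks for a set of scenarios of prescribed total probability that minimizes the sum of the componentwise maxima of the demands.

Their reduction relies on free transshipment and on safety stocks, which allow a poor allocation to be undone the next day. They proposed three extensions: no transshipment, no safety stock, and interdiction of supply routes. With these features, stock sent to the wrong place is lost to the rest of the operation. The planner must then decide, after every history, how much of the permitted risk to take now and how much to keep for later.

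Even one period is difficult. Luedtke et al. [11] study integer programming methods for it, and for equally likely binary demands it is the minimum $k$-union problem [4]. If the risk may grow by a factor $\alpha$ and the cost by a factor $\beta$, threshold rounding attains $1/\alpha+1/\beta=1$ on explicitly listed scenarios; see Hayrapetyan et al. [7] and Xie and Ahmed [19]. Swamy [17] treats two-stage probabilistic constraints when the distribution can only be sampled.

For several periods, Zhang et al. [21] give a branch-and-cut method on an explicit scenario tree, Guigues and Henrion [6] restrict the form of the policy, and Sereshti et al. [15] use a rolling horizon. Factor-two guarantees under correlated demands are known for single-item inventory models [10], including models with service constraints in each period [8].

General sampling methods build trees whose size is exponential in the horizon [16], and the schemes of Swamy and Shmoys [18] are polynomial for a fixed number of stages. The closest results to ours are those of Cetin et al. [3] and Zhang and Jaillet [20]. They run gradient methods on an implicit scenario tree and evaluate recursively only the coordinates that are needed. Their polynomial bounds concern packing or convex problems and allow an additive error proportional to the horizon. A joint chance constraint is nonconvex, and it calls for a small relative error in a single small probability that refers to the entire horizon.

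We obtain such a guarantee for sum-of-maxima costs, given an exact conditional simulator (Theorem 3.1). It has two main consequences.

1. For budgets on expected cost, a randomized policy meets all risks and budgets of a feasible instance within $1+\delta$. The expected time is polynomial when $\delta$ is fixed and the inverse risks and cost-to-budget ratios are polynomially bounded (Corollary 3.2).
2. For a stock limit that may never be exceeded, every fixed pair with $1/\alpha+1/\beta<1$ is attainable over any horizon (Theorem 5.1). Under the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP, no pair beyond this curve is attainable even in one period (Theorem 5.2). Under these hypotheses, the approximation threshold is therefore the same for one period as for arbitrarily many.

To our knowledge, no constant-factor guarantee against fully adaptive policies, in time polynomial in the horizon, was known for these joint chance-constrained problems. Our polynomial has a large degree, so the results concern complexity rather than practical computation.

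The proof replaces the policy by inequalities between pairs of scenarios that share a history. Multiplicative weights [1] solves this exponentially large system, up to a negligible fraction of its inequalities, in logarithmically many rounds. We show that each round can be sampled exactly from an expected *constant* number of samples of the preceding round. The main tool is a constant-query algorithm for a fractional knapsack problem, whose cost does not grow when the permitted risk is small. Recursive evaluation of an iterative algorithm is used in [3, 13, 20], and rejection sampling of multiplicative weights is familiar from boosting [5].

Section 2 describes the logistics problem, and Section 3 states the general model and the main theorem. Section 4 develops the algorithm, which Section 5 applies to the logistics problem. Section 6 concludes, and two proofs are deferred to the Appendix.

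## 2. MOTIVATION AND NOTATION

An operation lasts $T$ days. A *scenario* $\omega$ describes its whole course and is drawn from a finite set $\Omega$ with probability $P(\omega)>0$. The size of $\Omega$ never enters our bounds. Decisions do not affect $P$, and no independence or Markov property is assumed.

A *history at time $t$* is the information available after day $t$, and we identify it with the set of scenarios consistent with it. These histories form a partition $\mathcal F_t$ of $\Omega$ that becomes finer with $t$. The partition $\mathcal F_0$ is trivial and $\mathcal F_T$ consists of singletons. Let $P_t(\cdot\mid\omega)$ be the conditional distribution given the history of $\omega$ at time $t$. Then

$$P(\omega)P_t(\omega'\mid\omega)=P(\omega')P_t(\omega\mid\omega').\tag{1}$$

A *simulator* receives a history, either observed or taken from a simulated scenario, and returns an independent scenario with the corresponding conditional distribution. A simulator call, an evaluation of the data on a scenario, an arithmetic operation and the drawing of a random number each count as one step. A *policy* makes each decision as a function of the current history and of a random seed that is independent of $\omega$.

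In the *deployment problem*, a depot with stock $R>0$ supplies $n$ demand points (DPs). Demands are nonnegative, and $C_{ti}(\omega)$ is the total demand of $\mathrm{DP}_i$ in days $1,\dots,t$. The shipments of day $t$ are decided at time $t-1$ and cannot be recalled or redirected. Let $X_{ti}$ be the total sent to $\mathrm{DP}_i$ in days $1,\dots,t$. It is nondecreasing in $t$, and $\sum_iX_{Ti}\le R$ must always hold.

Interdiction may delay a shipment. Supplies sent to $\mathrm{DP}_i$ on day $t$ become usable on day $\tau_{ti}(\omega)\in\{t,\dots,T+1\}$. We assume that shipments do not overtake one another and that the initial deployment is immediate, so $\tau_{1i}=1$. Put $\tau_{T+1,i}=T+1$.

There are no safety stocks. The operation *succeeds* if no DP is ever short, and the *risk* is the probability that it does not succeed. Since the first $t$ shipments must last until the next one arrives, success is equivalent to

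$$X_{ti}\ge \xi_{ti}(\omega):=C_{\tau_{t+1,i}(\omega)-1,\,i}(\omega)\qquad\text{for all }t,i.\tag{2}$$

The requirement $\xi_{ti}$ is generally unknown when $X_{ti}$ is chosen.

## 3. THE DYNAMIC MKP

There are $N$ decisions $x_a\ge0$, and decision $a$ is made at time $t(a)$. There are $H$ service constraints. Constraint $h$ has requirements $\xi_{ha}(\omega)\ge0$, a risk level $\varepsilon_h\in(0,1]$, and the failure event

$$\mathrm{Fail}_h=\{x_a<\xi_{ha}(\omega)\text{ for some }a\}.$$

There are also $J$ budgets, each scaled to one. The consumption of budget $j$ is

$$G_j(\omega,x)=\sum_{i=1}^n\max_{1\le a\le N}\varphi_{jia}(\omega,x_a).\tag{3}$$

Each function $\varphi_{jia}(\omega,\cdot)$ is nondecreasing, vanishes at zero, and takes values in $[0,W]$ for a given integer $W\ge1$. It need not be convex or continuous.

The *dynamic MKP* asks for a policy such that

$$\Pr[\mathrm{Fail}_h\mid\mathcal F_{s(h)}]\le\varepsilon_h\quad(h\le H),\qquad \mathbb E[G_j\mid\mathcal F_{r(j)}]\le1\quad(j\le J).\tag{4}$$

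The times $s(h),r(j)\in\{0,\dots,T\}$ are given, and the probabilities and expectations include the seed.

The choice $s(h)=0$ gives a chance constraint on the whole operation. Later times give constraints after every history, as in [9]. The choice $r(j)=0$ bounds an expected cost, whereas $r(j)=T$ imposes the budget in every scenario. One period, $G=\sum_ix_i/R$ and a deterministic policy give the decision version of the MKP with nonnegative demands.

**THEOREM 3.1:** Let $\delta,\eta\in(0,1)$ and $\beta\in(1,\infty]$. Define $\alpha$ by $1/\alpha+1/\beta=1$, and put $\gamma=\delta/(50\alpha)$. There is a randomized policy that accesses $P$ only through the simulator and takes

$$\left(\frac{NHJnW}{\gamma\eta}\right)^{O(\gamma^{-2}\log(1/\gamma))}\tag{5}$$

steps in expectation, with the following property. If (4) is feasible, there is an event $B$ of probability at most $\eta$ such that

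(i) $\Pr[\mathrm{Fail}_h\setminus B\mid\mathcal F_{s(h)}]\le(1+\delta)\alpha\varepsilon_h$ for every $h$;

(ii) $\mathbb E[G_j\mathbf 1_{B^c}\mid\mathcal F_{r(j)}]\le1+\delta$ for every $j$;

(iii) outside $B$, we have $G_j\le(1+\delta)\beta$ for every $j$ with $r(j)=T$.

The event $B$ may depend on both the scenario and random numbers. For unconditional constraints it can be absorbed into the error.

**COROLLARY 3.2:** Fix $\delta\in(0,1)$. Suppose that all $s(h)$ and $r(j)$ are zero and that (4) is feasible. Given the simulator, a randomized policy attains

$$\Pr[\mathrm{Fail}_h]\le(1+\delta)\varepsilon_h\quad(h\le H),\qquad \mathbb E[G_j]\le1+\delta\quad(j\le J)$$

in expected time polynomial in $N,H,J,n,W$ and $1/\min_h\varepsilon_h$.

**PROOF:** Apply Theorem 3.1 with accuracy $\delta/2$, with $\beta=\infty$, and with $\eta=(\delta/2)\min\{\min_h\varepsilon_h,\,1/(nW)\}$. On $B$, use $G_j\le nW$. □

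**EXAMPLE 1:** One DP has a certain demand of one unit. Let $G=\min\{x,1\}/(1-\varepsilon)$ and $r=T$. Supplying the unit with probability $1-\varepsilon$ satisfies (4) with risk level $\varepsilon$. However, the operation fails whenever $G<1/(1-\varepsilon)$. Thus the relation between $\alpha$ and $\beta$ in (i) and (iii) cannot be improved. Theorem 5.2 gives a conditional hardness result at the same curve when the benchmark is deterministic.

## 4. THE ALGORITHM

Throughout this section $\gamma$ is as in Theorem 3.1, so $\gamma\le1/50$.

### 4.1. Preliminary Stage

We first construct a linear system in which the decisions do not appear. Let $q=\lceil n/\gamma\rceil$. A *level* is a pair $e=(i,\ell)$ with $1\le i\le n$ and $1\le\ell\le Wq$, and $\mathcal L$ is the set of levels. Budget $j$ *reaches* $e$ if $\max_a\varphi_{jia}(\omega,x_a)\ge\ell/q$. If it reaches exactly $k$ levels, then

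$$k/q\le G_j\le k/q+\gamma.\tag{6}$$

The system has a variable $z(v)\in[0,1]$ for each *item* $v$. The items are partitioned into *blocks*, and each has a size $\mu(v)>0$.

- For each $h$ and $A\in\mathcal F_{s(h)}$, there is a block of *service items* $(h,\omega')$, $\omega'\in A$, of sizes $P(\omega'\mid A)/\varepsilon_h$.
- For each $j$ and $A\in\mathcal F_{r(j)}$, there is a block of *resource items* $(j,\omega,e)$, $\omega\in A$, $e\in\mathcal L$, of sizes $P(\omega\mid A)/q$.

A *link* is a tuple $c=(h,j,e,a,\omega,\omega')$ in which $\omega$ and $\omega'$ have the same history at time $t(a)$. Its two *ends* are $u(c)=(h,\omega')$ and $v(c)=(j,\omega,e)$. Writing $e=(i,\ell)$, we call the link *active* if

$$\varphi_{jia}\bigl(\omega,\xi_{ha}(\omega')\bigr)\ge\ell/q.$$

For an active link, protecting scenario $\omega'$ forces budget $j$ to reach $e$ in scenario $\omega$. The system is

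$$z(u(c))+z(v(c))\ge1\qquad\text{for every active link }c,\tag{7}$$

$$\sum_{v\in V}\mu(v)z(v)\le1\qquad\text{for every block }V.\tag{8}$$

**PROPOSITION 4.1:** If (4) is feasible, then (7)–(8) has a solution $z^*$ with values in $[0,1]$.

**PROOF:** Take a feasible policy. Let $z^*(h,\omega')$ be the probability, over its seed, that $\mathrm{Fail}_h$ occurs in scenario $\omega'$. Let $z^*(j,\omega,e)$ be the probability that budget $j$ reaches $e$ in scenario $\omega$. Then (8) follows from (4) and (6).

Fix a seed and an active link. The policy chooses the same $x_a$ in $\omega$ and $\omega'$. If $x_a<\xi_{ha}(\omega')$, then $\mathrm{Fail}_h$ occurs in $\omega'$. Otherwise budget $j$ reaches $e$ in $\omega$, by monotonicity. Averaging over the seed gives (7). □

Let $\pi_0$ be the following distribution on links. Choose $h,j,e,a$ uniformly and independently, draw $\omega$ from $P$, and draw $\omega'$ from $P_{t(a)}(\cdot\mid\omega)$. Write $\mathcal C_v$ for the set of links with end $v$, and $\mathcal C_V$ for the set of links with an end in block $V$. By (1), both $\omega$ and $\omega'$ have marginal distribution $P$. Hence, for $v\in V$,

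$$\mu(v)=\frac{\pi_0(\mathcal C_v)}{b_V\,\pi_0(\mathcal C_V)},\tag{9}$$

where $b_V=\varepsilon_h$ for a service block and $b_V=q/|\mathcal L|$ for a resource block. In both cases $b_V\le1$.

Maximizing a linear function subject to (8) is a separate fractional knapsack problem in each block. A block may be too large to list, so we solve this problem by sampling.

**LEMMA 4.2:** Let the items of a finite set $V$ have sizes $\mu(v)>0$ and profits $\nu(v)\ge0$, with $\sum_v\nu(v)\le1$. Suppose that two procedures are available, with independent outcomes on different calls:

- Draw returns each $v$ with probability $\nu(v)$, and a blank with the remaining probability.
- Toss$(v)$ returns heads with probability $\nu(v)/(\mu(v)+\nu(v))$.

There is a procedure Select$(v)$ that returns a bit after at most $\Lambda=O(\gamma^{-14})$ calls and other steps. Its means $z(v)=\mathbb E[\mathrm{Select}(v)]$ satisfy

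$$\sum_v\mu(v)z(v)\le1+\gamma,\qquad \sum_v\nu(v)z(v)\ge\sum_v\nu(v)z^*(v)-3\gamma$$

for every $z^*\in[0,1]^V$ with $\sum_v\mu(v)z^*(v)\le1$.

The proof is in the Appendix. What matters below is that $\Lambda$ depends only on $\gamma$.

### 4.2. Main Stage

We define deterministic link weights $y_k$ and vectors $z_k$. They will be sampled but never stored.

Start with $y_0\equiv1$. Given $y_k$, let $\pi_k$ be the distribution proportional to $\pi_0y_k$. In each block $V$ define the profits

$$\nu_k(v)=\frac{\pi_k(\text{active links in }\mathcal C_v)}{\pi_k(\mathcal C_V)},\tag{10}$$

and let $z_k$ on $V$ be the vector of means given by Lemma 4.2. Put

$$\psi_k(c)=\begin{cases}z_k(u(c))+z_k(v(c))&\text{if }c\text{ is active},\\1&\text{otherwise},\end{cases}
\qquad y_{k+1}(c)=y_k(c)\bigl(1-\gamma\psi_k(c)\bigr).\tag{11}$$

After $K$ rounds, let $\bar z=K^{-1}\sum_{k=0}^{K-1}z_k$. A link is *violated* if it is active and $\bar z(u(c))+\bar z(v(c))<1-9\gamma$.

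**PROPOSITION 4.3:** In every block, $\sum_{v\in V}\mu(v)\bar z(v)\le1+\gamma$. If (4) is feasible, then $\pi_0(\text{violated links})\le \exp(-\gamma^2K)$.

**PROOF:** The first inequality holds for each $z_k$, and hence for their average. For the second, (10) gives

$$\mathbb E_{\pi_k}[\psi_k]=\pi_k(\text{inactive links})+\sum_V\pi_k(\mathcal C_V)\sum_{v\in V}\nu_k(v)z_k(v).$$

With $z^*$ in place of $z_k$, the right side is at least one by (7). Every link has its ends in two different blocks, so $\sum_V\pi_k(\mathcal C_V)=2$. Lemma 4.2 therefore yields $\mathbb E_{\pi_k}[\psi_k]\ge1-6\gamma$. Consequently,

$$\mathbb E_{\pi_0}[y_K]=\prod_{k<K}\bigl(1-\gamma\,\mathbb E_{\pi_k}[\psi_k]\bigr)\le\exp\bigl(-\gamma(1-6\gamma)K\bigr).$$

For $0\le x\le2\gamma$ we have $1-x\ge\exp(-(1+2\gamma)x)$. Every violated link thus satisfies

$$y_K(c)\ge\exp\bigl(-\gamma(1+2\gamma)(1-9\gamma)K\bigr)\ge\exp\bigl(-\gamma(1-7\gamma)K\bigr).$$

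Markov's inequality completes the proof. □

### 4.3. Complexity

**PROPOSITION 4.4:** There is an absolute constant $c_0$ such that, for every item $v$ and every $k\ge0$, a bit with mean exactly $z_k(v)$ can be generated in at most $(c_0\Lambda)^{k+1}$ expected steps. This holds whether or not (4) is feasible.

**PROOF:** The distribution $\pi_0(\cdot\mid\mathcal C_v)$ can be sampled in $O(1)$ steps. Choose the missing indices uniformly, and call the simulator on the time-$t(a)$ history of the scenario in $v$. For service items this is justified by (1). To sample $\pi_0(\cdot\mid\mathcal C_V)$, first draw a scenario from the history that defines $V$, together with a uniform level if $V$ is a resource block. Then proceed from the resulting item.

We use two kinds of *source distributions*. For a block $V$, let $\sigma_V=\pi_0(\cdot\mid\mathcal C_V)$. For an item $v\in V$, define a distribution $\sigma_v$ on marked links as follows.

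- With probability $b_V/(1+b_V)$, draw from $\pi_0(\cdot\mid\mathcal C_v)$ and mark the link *heads*.
- Otherwise draw from $\sigma_V$ and mark the link *tails*.
- If the result is an inactive link marked heads, start again.

Since $b_V\le1$, every source can be sampled in $O(1)$ expected steps.

For a source $\sigma$, let $\sigma^k$ be the distribution proportional to $\sigma y_k$. We construct exact samplers for all $\sigma^k$ by induction, with a common bound $S_k\ge1$ on their expected times. We have $S_0=O(1)$. Every call uses fresh randomness.

Suppose the samplers for round $k$ are available. To implement Draw for $\nu_k$ in block $V$, sample a link from $\sigma_V^k$. Return its end in $V$ if it is active, and a blank otherwise. To implement Toss$(v)$, return the mark of a sample from $\sigma_v^k$. By (9) and (10), the odds of heads to tails are

$$\frac{b_V\,\mathbb E_{\pi_0}[y_k\mathbf 1_{\rm active}\mid\mathcal C_v]}{\mathbb E_{\pi_0}[y_k\mid\mathcal C_V]}
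=\frac{b_V\,\pi_0(\mathcal C_V)}{\pi_0(\mathcal C_v)}\,\nu_k(v)=\frac{\nu_k(v)}{\mu(v)},$$

as required. Thus Select$(v)$ produces a bit with mean $z_k(v)$ in $O(\Lambda S_k)$ expected steps.

To sample $\sigma^{k+1}$, draw a link $c$, with its mark if any, from $\sigma^k$. If $c$ is inactive, accept it with probability $1-\gamma$. Otherwise generate bits $Z,Z'$ with means $z_k(u(c))$ and $z_k(v(c))$, and accept with probability $1-\gamma(Z+Z')$. Repeat until acceptance.

Given $c$, the acceptance probability is exactly $1-\gamma\psi_k(c)$, so the output has distribution $\sigma^{k+1}$. The trials are independent and identically distributed, and each succeeds with probability at least $1/2$. Wald's identity gives $S_{k+1}=O(\Lambda S_k)$, which proves the bound. □

Choosing $k$ uniformly from $\{0,\dots,K-1\}$ now gives a bit with mean $\bar z(v)$ in $O((c_0\Lambda)^K)$ expected steps.

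### 4.4. The Policy

Set

$$m=\left\lceil\frac{3NH}{\eta}\right\rceil,\qquad
m'=\left\lceil\frac{1}{2\gamma^2}\ln\frac{6(NHm+H)}{\eta}\right\rceil,\qquad
K=\left\lceil\frac1{\gamma^2}\ln\frac{3mNHJ|\mathcal L|}{\eta}\right\rceil.$$

At the start, the policy draws one number $\theta$ uniformly from $[1/\beta,\,1-11\gamma]$. This interval has length $1/\alpha-11\gamma>0$. To *test* a service item $(h,\omega')$, it averages $m'$ independent bits with mean $\bar z(h,\omega')$. The item *passes* if this average is at most $1-\theta-10\gamma$.

When decision $a$ is due, the policy does the following.

1. For each $h$, it draws $m$ scenarios $\omega'$ from the current history and tests each $(h,\omega')$.
2. It sets $x_a$ to the largest $\xi_{ha}(\omega')$ among the items that passed, or to zero if none passed.

**PROOF OF THEOREM 3.1:** The policy uses only the observed history. It generates $NHmm'$ bits, so Proposition 4.4 gives (5).

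Let $\omega$ be the true scenario. For the analysis only, perform an independent test of each $(h,\omega)$. Let $B=B_1\cup B_2\cup B_3$, where the three events are as follows.

The event $B_1$ is that the average in one of the $NHm+H$ tests differs from its mean by more than $\gamma$. Hoeffding's inequality gives $\Pr[B_1]\le\eta/3$.

The event $B_2$ is that some link $(h,j,e,a,\omega,\omega')$ is violated, where $\omega'$ is one of the scenarios drawn for $(a,h)$. Each such pair $(\omega,\omega')$ has the distribution used in $\pi_0$. By a union bound and Proposition 4.3,

$$\Pr[B_2]\le mNHJ|\mathcal L|\exp(-\gamma^2K)\le\eta/3.$$

The event $B_3$ is that, for some $(a,h)$, the item $(h,\omega)$ passes but $\xi_{ha}(\omega)>x_a$. We bound it by the exchangeability argument of the scenario approach [2]. Give a tested scenario the score $\xi_{ha}$ if it passes, and zero otherwise. Conditional on $\theta$ and on the history at time $t(a)$, the true scenario and the $m$ sampled scenarios have independent, identically distributed scores. The true score is strictly the largest with probability at most $1/(m+1)$. Hence $\Pr[B_3]\le NH/(m+1)\le\eta/3$, and $\Pr[B]\le\eta$.

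*Proof of (i).* If $\mathrm{Fail}_h$ occurs outside $B$, then $(h,\omega)$ did not pass, and so

$$\theta>1-11\gamma-\bar z(h,\omega).$$

Given $\omega$, this inequality has probability at most $\bar z(h,\omega)/(1/\alpha-11\gamma)$. Averaging over a history $A\in\mathcal F_{s(h)}$ and applying Proposition 4.3, we obtain

$$\Pr[\mathrm{Fail}_h\setminus B\mid A]\le\frac{(1+\gamma)\varepsilon_h}{1/\alpha-11\gamma}\le(1+\delta)\alpha\varepsilon_h.$$

*Proof of (ii).* Suppose that budget $j$ reaches $e=(i,\ell)$ outside $B$. Then $\varphi_{jia}(\omega,x_a)\ge\ell/q>0$ for some $a$. Thus $x_a>0$, and $x_a=\xi_{ha}(\omega')$ for an item $(h,\omega')$ that was sampled for decision $a$ and passed. This item has $\bar z(h,\omega')\le1-\theta-9\gamma$. The corresponding link is active and not violated, so $\bar z(j,\omega,e)\ge\theta$. By (6),

$$G_j\mathbf 1_{B^c}\le\gamma+\frac1q\,\bigl|\{e\in\mathcal L:\bar z(j,\omega,e)\ge\theta\}\bigr|.\tag{12}$$

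For every $w\ge0$ we have $\Pr[\theta\le w]\le w/(1-11\gamma)$. Since $\theta$ is independent of $\omega$, Proposition 4.3 bounds the expectation of (12), conditional on any $A\in\mathcal F_{r(j)}$, by

$$\gamma+\frac{1+\gamma}{1-11\gamma}\le1+\delta.$$

*Proof of (iii).* We may assume $\beta<\infty$. If $r(j)=T$, every scenario has its own resource block, so $\sum_e\bar z(j,\omega,e)\le(1+\gamma)q$. As $\theta\ge1/\beta$, the right side of (12) is at most $\gamma+(1+\gamma)\beta\le(1+\delta)\beta$. □

The daily constraints of [9] involve only decisions made at or after the conditioning time. That is, $\xi_{ha}\equiv0$ whenever $t(a)<s(h)$. For such constraints the proof gives

$$\Pr[\mathrm{Fail}_h\mid A]\le(1+\delta)\alpha\varepsilon_h+\eta$$

after *every* history $A\in\mathcal F_{s(h)}$, however unlikely. Indeed, (i) uses only the accuracy of the test of $(h,\omega)$ and the part of $B_3$ belonging to $h$. The bounds on both remain valid conditional on $A$.

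## 5. THE MULTI-PERIOD DEPLOYMENT MODEL

We return to the problem of Section 2, where the stock limit admits no exceptions.

**THEOREM 5.1:** Fix $\alpha,\beta>1$ with $1/\alpha+1/\beta<1$. Given $R$, $\varepsilon\in(0,1]$ and the simulator, there is a randomized policy for the deployment problem that never ships more than $\beta R$ and runs in expected time polynomial in $n$, $T$ and $1/\varepsilon$. If some policy with stock $R$ has risk at most $\varepsilon$, then this policy has risk at most $\alpha\varepsilon$.

**PROOF:** Choose $\beta_0>1$ and $\delta\in(0,1)$ so that, with $\alpha_0=\beta_0/(\beta_0-1)$,

$$(1+\delta)\beta_0\le\beta,\qquad(1+\delta)\alpha_0+\delta\le\alpha.$$

Introduce a decision $x_{ti}$ at time $t-1$ for each day and DP. Use one unconditional service constraint with the requirements (2), and one budget

$$G=\sum_{i=1}^n\max_t\min\{x_{ti}/R,\,W\},\qquad W=\lceil\beta\rceil+1,\qquad r=T.$$

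A policy with stock $R$ and risk at most $\varepsilon$ satisfies (4) with $x=X$.

Run the policy of Theorem 3.1 with $\beta_0$, $\delta$ and $\eta=\delta\varepsilon$. Ship so that $X_{ti}=\max_{t'\le t}x_{t'i}$, but stop permanently if this would bring the total above $\beta R$.

Outside $B$ we have $G\le\beta<W$. The truncation at $W$ is then inactive, so $\sum_i\max_tx_{ti}\le\beta R$ and shipping never stops. By (2), the operation can fail only on $\mathrm{Fail}\cup B$. This event has probability at most $(1+\delta)\alpha_0\varepsilon+\delta\varepsilon\le\alpha\varepsilon$. □

The number of steps does not depend on the magnitudes of the demands. If the demands are integers, so are all shipments.

Corollary 3.2 covers the expected-cost version of the deployment problem. Suppose the cost is $\sum_{t,i}f_{ti}(\omega,X_{ti})$, where each $f_{ti}(\omega,\cdot)$ is nondecreasing and vanishes at zero. This includes time-invariant purchase prices, holding costs on $(X_{ti}-C_{ti})^+$, and a fixed charge for opening a DP. Since

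$$f_{ti}\Bigl(\omega,\max_{t'\le t}x_{t'i}\Bigr)=\max_{t'\le t}f_{ti}(\omega,x_{t'i}),$$

the cost has the form (3) with $nT$ summands. Our policy never sets $X_{ti}$ above the largest possible total demand of $\mathrm{DP}_i$. It therefore suffices that $W$ bounds the ratio of each term to the budget on that range.

We next show that the curve in Theorem 5.1 is the right one. The *Small Set Expansion Hypothesis* (SSEH) asserts that for every $\zeta>0$ there is $\rho>0$ for which the following two cases are NP-hard to distinguish in a regular weighted graph. In the first, some set containing a $\rho$ fraction of the vertices has edge expansion at most $\zeta$. In the second, all such sets have edge expansion at least $1-\zeta$. The hypothesis is due to Raghavendra and Steurer; see [12].

**THEOREM 5.2:** Assume SSEH and NP $\not\subseteq$ BPP. Fix $\alpha,\beta\ge1$ with $1/\alpha+1/\beta>1$. No randomized algorithm with polynomial expected time can guarantee risk at most $\alpha\varepsilon$, while never shipping more than $\beta R$, on all instances in which stock $R$ suffices for risk $\varepsilon$. This holds already for $T=1$, a suitable constant $\varepsilon$, and an explicit list of equally likely binary demand vectors.

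The proof, given in the Appendix, extends a biclique gap of Manurangsi [12] from the point $\alpha=\beta=2$ to the whole curve.

## 6. SUMMARY AND CONCLUSIONS

Given a conditional simulator, the sum-of-maxima structure of the MKP permits approximation over any number of periods, without the free transshipment on which the decomposition in [9] rests. For expected costs we obtain a scheme that relaxes risk and cost by $1+\delta$. For a fixed stock we obtain the trade-off $1/\alpha+1/\beta=1$, up to arbitrarily small slack. This trade-off is optimal under the hypotheses of Theorem 5.2.

It remains open whether the exponent in (5) can be made independent of the accuracy. Our model also requires costs to be monotone in the cumulative shipments, and requirements to be componentwise. In general it therefore excludes prices that rise over time, a fixed charge for each shipment, substitution between supplies, and interdiction that destroys part of a shipment.

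## APPENDIX

**PROOF OF LEMMA 4.2:** Put $f(v)=\nu(v)/\mu(v)$, $p(v)=f(v)/(1+f(v))$ and $M=\lceil18/\gamma^3\rceil$. The *grade* of $v$ is the random number of heads in $M$ calls of Toss$(v)$. It equals $g$ with probability

$$Q_g(v)=\binom Mg p(v)^g(1-p(v))^{M-g}.$$

Define $\mu_g=\sum_v\mu(v)Q_g(v)$ and $\nu_g=\sum_v\nu(v)Q_g(v)$. For $g\ge1$ let $\kappa_g=(M-g+1)/g\le M$. Since $Q_g(v)=\kappa_gf(v)Q_{g-1}(v)$,

$$\mu_g=\kappa_g\,\nu_{g-1},\qquad g=1,\dots,M.\tag{13}$$

This identity is of the type used in Robbins's empirical Bayes method [14]. It allows the total size of each positive grade to be estimated from samples drawn according to profit.

*Step 1: Grades lose little profit.* Let $Z^*=\sum_v\nu(v)z^*(v)\le1$, and consider

$$Z=\max\Bigl\{\sum_{g=1}^M\nu_gw_g:\ \sum_{g=1}^M\mu_gw_g\le1,\ w\in[0,1]^M\Bigr\}.\tag{14}$$

We claim that $Z\ge Z^*-2\gamma$. By linear programming duality,

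$$Z=\lambda+\sum_{g=1}^M(\nu_g-\lambda\mu_g)^+$$

for some $\lambda\ge0$. The claim is immediate if $\lambda\ge1$. Otherwise put $\lambda'=\lambda+\gamma\in[\gamma,2]$ and $p'=\lambda'/(1+\lambda')>0$.

Let $\mathrm{err}(v)$ be the probability that the grade of $v$ is below $Mp'$ if $f(v)\ge\lambda'$, and the probability that it is at least $Mp'$ if $f(v)<\lambda'$. Omitting the argument $v$,

$$Z\ge\lambda+\sum_{g\ge Mp'}(\nu_g-\lambda'\mu_g)
=\lambda+\sum_v\mu\,\bigl[(f-\lambda')^+-|f-\lambda'|\,\mathrm{err}\bigr].\tag{15}$$

For $f\ne\lambda'$, Chebyshev's inequality gives

$$\mathrm{err}\le\frac{p(1-p)}{M(p-p')^2}=\frac{f(1+\lambda')^2}{M(f-\lambda')^2}\le\frac{9f}{M(f-\lambda')^2}.$$

If $|f-\lambda'|\ge\gamma^2/2$, then $|f-\lambda'|\,\mathrm{err}\le18f/(M\gamma^2)\le\gamma f$. If $|f-\lambda'|<\gamma^2/2$, then $f\ge\gamma/2$, and again $|f-\lambda'|\,\mathrm{err}\le\gamma f$. The error terms in (15) therefore sum to at most $\gamma\sum_v\nu(v)\le\gamma$. Also,

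$$\sum_v\mu\,(f-\lambda')^+\ge\sum_v\mu\,(f-\lambda')z^*\ge Z^*-\lambda'.$$

Substituting in (15) proves the claim.

*Step 2: The procedure.* Select$(v)$ calls Draw $M'=\lceil(M+2)^3/\gamma^2\rceil$ times and grades every nonblank result. Let $\hat\nu_g$ be the number of results of grade $g$ divided by $M'$, and put $\hat\mu_g=\kappa_g\hat\nu_{g-1}$.

The procedure solves (14) with these estimates by the greedy rule, obtaining $\hat w$, and sets $\hat w_0=0$. It then grades $v$ afresh and returns one with probability $\hat w_g$, where $g$ is that grade. This takes $O(MM')=O(\gamma^{-14})$ calls and steps.

The distribution of $\hat w$ does not depend on $v$. Hence $z(v)=\sum_gQ_g(v)\mathbb E[\hat w_g]$, and

$$\sum_v\mu(v)z(v)=\mathbb E\sum_{g\ge1}\mu_g\hat w_g,\qquad
\sum_v\nu(v)z(v)=\mathbb E\sum_{g\ge1}\nu_g\hat w_g.\tag{16}$$

*Step 3: The sampling error.* Let $D=\sum_{g=0}^M|\hat\nu_g-\nu_g|$. Each $\hat\nu_g$ is unbiased and has variance at most $\nu_g/M'$. By the Cauchy–Schwarz inequality,

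$$\mathbb E[D]\le\sum_g\sqrt{\nu_g/M'}\le\sqrt{(M+1)/M'}\le\frac{\gamma}{M+2}.$$

By (13), $\sum_{g\ge1}|\hat\mu_g-\mu_g|\le MD$. Thus $\sum_{g\ge1}\mu_g\hat w_g\le1+MD$, and (16) gives the bound on size.

Finally, let $w$ be optimal in (14). Then $w/(1+MD)$ is feasible for the estimated problem. Since $\sum_{g\ge1}\hat\nu_gw_g\le1$,

$$\sum_{g\ge1}\nu_g\hat w_g\ge\frac{\sum_{g\ge1}\hat\nu_gw_g}{1+MD}-D\ge\sum_{g\ge1}\hat\nu_gw_g-(M+1)D\ge Z-(M+2)D.$$

Taking expectations and using (16) and Step 1 gives a profit of at least $Z^*-3\gamma$. □

For Theorem 5.2, measure a set of vertices on either side of a bipartite graph by its *density*, the fraction of that side that it contains. Let $\mathrm{Gap}(p,\zeta)$ be the problem of distinguishing the following cases.

- **Yes:** some biclique has left density at least $p-\zeta$ and right density at least $1-p-\zeta$.
- **No:** no biclique has both densities at least $\zeta$.

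Manurangsi [12, Lemma 9] proves that, under SSEH, $\mathrm{Gap}(1/2,\zeta)$ is NP-hard for every $\zeta>0$.

**LEMMA A1:** Under SSEH, $\mathrm{Gap}(p,\zeta)$ is NP-hard for every dyadic rational $p\in(0,1)$ and every $\zeta>0$.

**PROOF:** Call $p$ *hard* if the assertion holds for all $\zeta>0$. Exchanging the sides shows that $1-p$ is hard whenever $p$ is. We show that the product of two hard numbers $p_1,p_2$ is hard. This suffices, because the maps $p\mapsto p/2$ and $p\mapsto1-p$ generate all dyadic rationals in $(0,1)$ from $1/2$.

Take $\zeta<\min\{p_1,p_2\}$. From the same NP instance, construct instances of $\mathrm{Gap}(p_1,\zeta)$ and $\mathrm{Gap}(p_2,\zeta)$. Form a graph whose left and right sides are the Cartesian products of the respective sides. Join $(l_1,l_2)$ to $(r_1,r_2)$ if $l_1r_1$ or $l_2r_2$ is an edge.

In the Yes case, let $(U_1,U_1')$ and $(U_2,U_2')$ be the two bicliques. Then $U_1\times U_2$ forms a biclique with $\{(r_1,r_2):r_1\in U_1'\text{ or }r_2\in U_2'\}$. The densities are at least $p_1p_2-2\zeta$ and $1-p_1p_2-3\zeta$.

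In the No case, take left and right sets of density at least $2\zeta$. In each of them, at least a $\zeta$ fraction of the first coordinates have fibers of density at least $\zeta$. Among these first coordinates there is a nonadjacent pair $l_1,r_1$. Their fibers contain a nonadjacent pair $l_2,r_2$. The two sets therefore do not form a biclique.

Thus $\mathrm{Gap}(p_1p_2,3\zeta)$ is NP-hard, and $\zeta$ is arbitrarily small. □

**PROOF OF THEOREM 5.2:** Choose a dyadic $p$ with $1-1/\alpha<p<1/\beta$. Then choose a rational $\zeta>0$ such that

$$\beta(p+\zeta)\le1-\zeta,\qquad\alpha(1-p+\zeta)\le1-2\zeta.$$

Given an instance of $\mathrm{Gap}(p,\zeta)$, let the left vertices be equally likely scenarios and the $n$ right vertices be DPs. A scenario demands one unit at every DP not adjacent to it, and nothing elsewhere. Put $R=(p+\zeta)n$ and $\varepsilon=1-p+\zeta$.

In the Yes case, placing one unit at each DP outside the biclique uses stock at most $R$ and has risk at most $\varepsilon$. The supposed algorithm then satisfies an expected fraction at least $2\zeta$ of the scenarios. With probability at least $\zeta$, it therefore outputs an allocation of total at most $\beta R$ that satisfies at least a $\zeta$ fraction.

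In the No case, any allocation of total at most $\beta R$ leaves at least $\zeta n$ DPs with less than one unit. These DPs form a biclique with the satisfied scenarios. Hence less than a $\zeta$ fraction of the scenarios are satisfied.

The total and the satisfied fraction can be computed in polynomial time. Stopping the algorithm after $2/\zeta$ times its expected time bound leaves a success probability of at least $\zeta/2$ in the Yes case. A constant number of repetitions decides $\mathrm{Gap}(p,\zeta)$ with bounded error. By Lemma A1, this contradicts NP $\not\subseteq$ BPP. □
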